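# Limits of Risk-Averse and Optimistic Incentive Compatibility for Non-uniform Auto-bidding with Multiple Slots

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser who reports a target cost per acquisition (tCPA) to an auto-bidder faces many possible bidding equilibria. Liaw and Zhu call an auction risk-averse (optimistic) auto-bidding incentive compatible, or RAIC (OAIC), if lowering the report never improves the advertiser's worst (best) equilibrium. They prove both properties for the single-slot second-price auction with non-uniform bidding. We study how far this extends to several slots. We keep their model of indivisible queries, pure equilibria, and equilibrium bids of at least target times value.

We consider a class of position auctions, with fixed-order tie-breaking, that contains VCG, GSP and their mixtures for all click-through rates. The only member that is RAIC or OAIC sells identical slots at the highest losing bid. In every other member, an arbitrarily small under-report can multiply the worst equilibrium value by an arbitrarily large factor. It can also raise the best equilibrium value from zero. Three queries suffice.

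We also give exact criteria for RAIC and OAIC when VCG sells identical slots under arbitrary downward-closed constraints, alongside single-slot queries. Both properties hold for matroids. For a hereditary class of conflict graphs, each holds if and only if no graph has an induced four-vertex path.

## 1 Introduction

In auto-bidding, an advertiser states a constraint, such as a tCPA, and an agent bids to collect as much value as the constraint allows [1, 2]. The advertiser would expect that tightening the constraint cannot buy more conversions. This is true when competing bids are fixed. In equilibrium it is less clear, because the other agents respond.

Alimohammadi, Mehta and Perlroth [3] showed that in the second-price auction (SPA), some equilibrium after a misreport can beat some equilibrium after a truthful report. Liaw and Zhu [12] proposed comparing worst case with worst case (RAIC), or best case with best case (OAIC). They proved that SPA passes both tests for any number of non-uniform bidders, and for two uniform bidders.

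Their auctions have one winner per query, whereas search pages, feeds and video breaks show several ads. The Vickrey–Clarke–Groves auction (VCG) carries the classical truthfulness of SPA over to all of these settings. We ask whether VCG, or the generalized second-price auction (GSP), also inherits RAIC and OAIC.

### 1.1 Our contributions

All of our results concern pure equilibria of non-uniform tCPA bidders with indivisible queries, under the lower bound on bids used in [12]. Table 1 lists them.

**Table 1: Summary of main results**

| Auction | RAIC | OAIC | Reference |
|---|---|---|---|
| Single-slot SPA | yes | yes | [12] |
| Identical slots sold at the highest losing bid | yes | yes | Thm 2 |
| Every other standard position auction | no | no | Thm 2 |
| VCG, identical slots, matroid constraints | yes | yes | Cor 1 |
| VCG, identical slots, a hereditary class of conflict graphs | iff no induced $P_4$ | iff no induced $P_4$ | Cor 1 |
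| VCG, identical slots, any class of constraints together with single-slot queries | iff (RA) | iff (OP) | Thm 1 |

Our main result classifies *standard* position auctions (Definition 2). In these auctions prices are weighted averages of lower bids, are at least the VCG prices, and do not increase down the page. The result shows that VCG fails both properties as soon as two slots have different click-through rates, however close. GSP fails both as soon as there are two slots.

The failures rule out every multiplicative relaxation. The worst equilibrium value can grow by an unbounded factor, and the best can grow from zero. For two-slot VCG we also give a counterexample to OAIC with only three advertisers and two queries.

For identical slots, the guarantees of [12] extend well beyond a single winner. We reduce RAIC and OAIC of VCG to conditions (RA) and (OP) on one query. It follows that RAIC implies OAIC in this setting, and that each property either holds exactly or fails by an unbounded factor.

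**Our techniques.** The non-uniform proofs in [12] let each winner bid so high that nobody can displace it. With identical slots, VCG charges nobody for these bids, and this lets us describe all equilibrium allocations.

In a position auction, the bid that keeps a loser out of the last slot also enters the price of a higher slot. Excluding a bidder therefore costs money, and the cost falls on another winner. We build a rival that has slack available in every equilibrium, and we arrange that a winner can only just afford to exclude it. A small change in one report then decides whether exclusion is possible. Adding a large common amount to the values on each query confines each bidder to its intended queries, which lets us reason about all equilibria at once.

## 2 Related works

The closest work is Liaw and Zhu [12]. We use their definitions, and Lemma 1 develops their construction with very high winning bids. Comparing worst with worst and best with best also underlies the obvious manipulations of Troyan and Morrill [13].

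Alimohammadi et al. [3] give counterexamples to a stronger incentive requirement, which even single-slot SPA fails. Li and Tang [11] exhibit non-monotonicity in the reported target for single-slot auctions with uniform bidding. They also use losing bids to pass signals between bidders, as our counterexamples to OAIC do. Badanidiyuru [4] studies monotonicity in the quality of predictions.

Position auctions were modeled by Edelman, Ostrovsky and Schwarz [10] and by Varian [14]. That one winner can raise another's price is familiar from vindictive bidding [15]. Work on multi-slot auto-bidding has addressed welfare [5, 7], existence and efficiency of uniform-bidding equilibria [9], and the empirical effects of non-uniform bidding [6]. We know of no earlier analysis of RAIC or OAIC with several slots.

Dughmi, Roughgarden and Sundararajan [8] connect matroids to monotonicity of VCG revenue. Our question concerns equilibrium value, and the constraints that pass our test include non-matroids.

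## 3 Preliminaries

There are finite sets $A=\{1,2,\dots\}$ of advertisers and $Q$ of queries. Advertiser $i$ has value $v_{i,j}\ge0$ per click on query $j$ and reports a target $T_i>0$. Write $w_{i,j}=T_iv_{i,j}$. Its auto-bidder submits a finite bid $b_{i,j}\ge 0$ and receives $\pi_{i,j}$ clicks at price $c_{i,j}$ per click.

**Background on auto-bidding.** The *slack* of bidder $i$ on query $j$ is $\pi_{i,j}(w_{i,j}-c_{i,j})$. The bidder maximizes its value $\sum_j\pi_{i,j}v_{i,j}$ subject to the tCPA constraint, which says that its total slack is nonnegative.

**Assumption 1.** Equilibrium bids satisfy $b_{i,j}\ge w_{i,j}$.

This is the undominated bids assumption of [12]. In VCG, raising a lower bid to $w_{i,j}$ reduces neither clicks nor slack. For other payment rules, including GSP, the assumption does not follow from dominance, and we keep it as a restriction on which equilibria are counted.

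### 3.1 Auto-bidder equilibrium

Bids that satisfy Assumption 1 form an *equilibrium* if two conditions hold.

1. Every bidder meets its tCPA constraint.
2. Every bidder is *stable*: no other vector of nonnegative bids gives it more value while meeting its constraint.

### 3.2 Advertiser incentive compatibility

Fix an advertiser and the reports of the others. Let $\mathrm{Worst}(T)$ and $\mathrm{Best}(T)$ be its smallest and largest equilibrium values when it reports $T$.

**Definition 1 ([12]).** An auction is *RAIC* if $\mathrm{Worst}(T)\ge\mathrm{Worst}(T')$ for every instance, every advertiser, and all reports $T'<T$ that admit equilibria. It is *OAIC* if the same holds for $\mathrm{Best}$.

In [12], values are multiplied by the target. This affects none of our results, since $T'/T$ can be arbitrarily close to $1$ in our unbounded examples. In all of our counterexamples, equilibria exist under both reports.

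### 3.3 Multi-slot auctions

**Identical slots.** Query $j$ has a downward-closed family $\mathcal F_j\subseteq 2^A$ of feasible winner sets, and each winner gets one click. VCG selects a maximal feasible set $S$ of largest total bid, with any fixed tie-breaking rule. Winner $i$ pays
$$\max\{b(R):R\in\mathcal F_j,\ i\notin R\}-b(S-i).$$
Here $b(R)$ is the sum of the bids in $R$, and we write $S-i$ and $S+i$ for removing and adding an element.

For a class $\mathcal C$ of families, *VCG on $\mathcal C$* refers to all instances in which each query either uses a family from $\mathcal C$ or is a single-slot auction among some subset of the advertisers.

**Position auctions.** Every query has $s$ slots with click-through rates $\alpha_1\ge\dots\ge\alpha_s>0$, and $\alpha_k=0$ for $k>s$. Every bidder may bid on every query. Bids are ranked $b_{(1)}\ge b_{(2)}\ge\cdots$, with missing bids taken as zero. Ties go to the smaller index. The bidder ranked $k\le s$ gets $\alpha_k$ clicks at the per-click price
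$$p_k=\sum_{l=k+1}^{s+1}\gamma_{k,l}\,b_{(l)},$$
where the fixed weights $\gamma_{k,l}$ are nonnegative and sum to $1$ for each $k$.

**Definition 2.** A position auction is *standard* if, for all bids, $p_1\ge\dots\ge p_s$ and
$$\alpha_kp_k\ge\sum_{l=k+1}^{s+1}(\alpha_{l-1}-\alpha_l)\,b_{(l)}\qquad\text{for every }k\le s.\tag{1}$$
It is *flat* if $\alpha_1=\dots=\alpha_s$ and $p_k=b_{(s+1)}$ for every $k$.

VCG has equality in (1), and GSP has $p_k=b_{(k+1)}$. Both are standard, as are their convex combinations.

## 4 RAIC and OAIC in multi-slot auctions

### 4.1 Identical slots

Fix a family $\mathcal F$, weights $w\in\mathbb R_+^A$ and a maximal feasible set $S$. A *replacement* for $i\in S$ is a set $R$, disjoint from $S$, such that $(S-i)\cup R$ is feasible. Let $q_i(S)$ be the largest weight of a replacement. It depends only on weights outside $S$. Define
$$u_i(S)=w_i-q_i(S)\ \text{ for } i\in S,\qquad u_i(S)=0\ \text{ for } i\notin S.$$
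We write $u_{i,j}$ when the family and weights are those of query $j$.

**Lemma 1.** Maximal feasible sets $(S_j)_{j\in Q}$ form an equilibrium allocation of VCG if and only if $\sum_ju_{i,j}(S_j)\ge0$ for every $i$.

*Proof.* Let $R$ be a replacement for winner $i$ on query $j$. The VCG price of $i$ is at least $b(R)$, and $b(R)\ge w(R)$ by Assumption 1. So the slack of $i$ on $j$ is at most $u_{i,j}(S_j)$, which proves necessity.

Conversely, let $\Omega=\sum_{i,j}w_{i,j}$ and $H=2\Omega+1$. On query $j$, let the members of $S_j$ bid $H$ and let every other bidder $i$ bid $w_{i,j}$. Since $H>\Omega$, VCG selects $S_j$, and a best set avoiding winner $i$ contains $S_j-i$. Hence the slack of $i$ is exactly $u_{i,j}(S_j)$, and the tCPA constraints hold.

By maximality, a bidder that deviates to win a new query displaces a member of $S_j$. It then pays at least $H-\Omega>\Omega$, which violates its constraint. So every bidder is stable. ∎

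A maximal set of largest weight has $u\ge0$, so equilibria always exist.

Say that $S'$ *improves* $S$ if $u_k(S')\ge u_k(S)$ for all $k$, with at least one strict inequality. We define two properties of $\mathcal F$. Each is required for all weights and all maximal feasible sets $S$.

- **(RA)** If $u_i(S)<0$ for some $i$, then some maximal feasible set improves $S$.
- **(OP)** For each $i\in S$ there is a maximal feasible $S'\ni i$ with $q_i(S')\le q_i(S)$ and $u_k(S')\ge0$ for all $k\ne i$.

Under (RA), repeated improvement must stop, and it stops at a set $S'$ with
$$u_k(S')\ge\max\{u_k(S),0\}\quad\text{for all }k.\tag{2}$$

A *conflict graph* has the eligible advertisers as vertices, and its independent sets are the feasible sets. We write $P_4$ for the path on four vertices.

**Lemma 2.** (RA) implies (OP). Every matroid satisfies (RA), and so does every conflict graph with no induced $P_4$.

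*Proof.* The requirement in (OP) for $i$ does not involve $w_i$, so we may assume $w_i>q_i(S)$. The set $S'$ in (2) then has $u_i(S')\ge u_i(S)>0$. Thus $i\in S'$ and $q_i(S')\le q_i(S)$, which gives (OP).

For the other claims, suppose $u_i(S)<0$. Let $R$ be an inclusion-maximal replacement for $i$ of weight $q_i(S)$. It is nonempty. The set $S'=(S-i)\cup R$ is maximal, because $R$ and $S$ are. We show that $S'$ improves $S$.

Advertiser $i$ strictly gains. Next, let $R'$ be a replacement for some $e\in R$ in $S'$. If $i\notin R'$, then $(R-e)\cup R'$ is a replacement for $i$ in $S$, so $w(R')\le w_e$. If $i\in R'$, maximality of $S$ forces $R'=\{i\}$ and $R=\{e\}$, and $w_i<w_e$. So $u_e(S')\ge0$. It remains to prove $q_k(S')\le q_k(S)$ for $k\in S-i$.

*Matroids.* Nonempty replacements are single elements, so $R=\{e\}$. Put $I=S-i-k$, and let $f$ replace $k$ in $S'$, so that $I+e+f$ is a basis. If $I+i+f$ is a basis, then $w_f\le q_k(S)$. Otherwise, augmenting $I+i$ from $I+e+f$ shows that $I+i+e$ is a basis, so $w_e\le q_k(S)$. It then suffices to show $w_f\le w_e$. This is clear if $f=i$. If $f\neq i$, augmenting $I+f$ from $S$ gives the basis $I+f+k$. So $f$ replaces $i$ in $S$, and $w_f\le w_e$.

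*Graphs.* Let $f$ belong to a replacement for $k$ in $S'$, and pick $e\in R$. By maximality of $S$ and $S'$, both $ei$ and $fk$ are edges. None of $ef$, $ek$, $ik$ is an edge, so in particular $f\ne i$. If $if$ were an edge, then $e,i,f,k$ would induce a $P_4$. Hence every replacement for $k$ in $S'$ is also a replacement for $k$ in $S$. ∎

Single-slot queries are matroids, so they have both properties.

**Theorem 1.** Let $\mathcal C$ be any class of downward-closed families.

(a) VCG on $\mathcal C$ is RAIC if and only if every family in $\mathcal C$ satisfies (RA). Otherwise, for every $\rho>1$, some instance has reports $T'<T$ with $\mathrm{Worst}(T')>\rho\cdot\mathrm{Worst}(T)$.

(b) VCG on $\mathcal C$ is OAIC if and only if every family in $\mathcal C$ satisfies (OP). Otherwise, some instance has reports $T'<T$ with $\mathrm{Best}(T')>0=\mathrm{Best}(T)$.

*Proof.* By Lemma 1, we may take the slacks to be the numbers $u_{k,j}$. Let $i$ be the advertiser that changes its report.

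**(RA) is sufficient.** Take an equilibrium allocation under $T$, and lower the report to $T'$. No other advertiser's slack decreases. On every query that $i$ wins, replace the winner set by a set satisfying (2) for the new weights. The others still meet their constraints. Advertiser $i$ has nonnegative slack on every query and wins a subset of its former queries. Hence $\mathrm{Worst}(T')\le\mathrm{Worst}(T)$.

**(OP) is sufficient.** Take an equilibrium allocation under $T'$, and raise the report to $T$. On each query that $i$ wins, use the set given by (OP). On the other queries, use a maximal set of largest weight. The total slack of $i$ does not decrease, and everyone else has nonnegative slack on every query. Advertiser $i$ keeps all of its queries, so $\mathrm{Best}(T)\ge\mathrm{Best}(T')$.

**(RA) is necessary.** Suppose that for some $\mathcal F\in\mathcal C$ and weights $w$, we have $u_i(S)<0$ and nothing improves $S$. In this part, $u$ always refers to these weights. Set all targets to $1$, let query $0$ be $(\mathcal F,w)$, and fix a large $M$. Add the following queries.

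- For each $k$ with $u_k(S)<0$, including $i$, add a query open only to $k$, with value $-u_k(S)$.
- For each $k$ with $u_k(S)>0$, add a single-slot query between $i$ and $k$, with respective values $M$ and $M-u_k(S)$.

Choosing $S$ on query $0$ and giving each added query to its $k$ leaves everyone with total slack zero. Thus $\mathrm{Worst}(1)\le w_i-u_i(S)$, a bound independent of $M$.

Now let $i$ report $1-\eta$. Suppose that some equilibrium chooses $S'$ on query $0$ and gives $i$ none of the added two-bidder queries. The tCPA constraints imply
$$u_k(S')\ge u_k(S)-\eta(w_i+M)\ \text{ for }k\ne i,\qquad u_i(S')\ge(1-\eta)u_i(S)>u_i(S).$$
There are finitely many sets $S'$. So for small enough $\eta>0$, these inequalities imply that $S'$ improves $S$, a contradiction. Hence $\mathrm{Worst}(1-\eta)\ge M$.

**(OP) is necessary.** Suppose (OP) fails for $\mathcal F$, $w$, $S$ and $i$. Choose $\varepsilon>0$ such that every maximal feasible $S'\ni i$ has two properties:

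- if $q_i(S')>q_i(S)$, then $q_i(S')>q_i(S)+2\varepsilon$;
- if $k\neq i$ and $u_k(S')<0$, then $u_k(S')<-\varepsilon$.

None of this involves $w_i$, so we may set $w_i=q_i(S)+\varepsilon$. Take any $0<\eta\le\varepsilon/w_i$. Set all targets to $1$, and let query $0$ be $(\mathcal F,w)$. For each $k\ne i$ with $u_k(S)<0$, add a single-slot query between $i$ and $k$, with respective values
$$M_k=\frac{|u_k(S)|-\varepsilon}{\eta}\qquad\text{and}\qquad M_k+|u_k(S)|.$$
Choosing $S$ and giving each added query to its $k$ is an equilibrium allocation. So $\mathrm{Best}(1)\ge w_i>0$.

Now let $i$ report $1+\eta$. Winning an added query gives slack $\varepsilon$ to $k$, or $-\varepsilon$ to $i$. Suppose an equilibrium chooses a set $S'\ni i$ on query $0$. Each $k\neq i$ has slack at most $\varepsilon$ elsewhere, so $u_k(S')\ge0$. Since (OP) fails, we get $q_i(S')>q_i(S)+2\varepsilon\ge(1+\eta)w_i$.

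Thus every query that $i$ wins gives it negative slack. It therefore wins nothing, and $\mathrm{Best}(1+\eta)=0$. ∎

**Corollary 1.**

(a) VCG on any class of matroids is RAIC and OAIC.

(b) Let $\mathcal C$ be a class of conflict graphs that is hereditary, that is, closed under induced subgraphs. If no graph in $\mathcal C$ has an induced $P_4$, then VCG on $\mathcal C$ is RAIC and OAIC. Otherwise it is neither.

(c) If $\mathcal C$ allows a 60-second break with four candidate ads of lengths 30, 30, 15 and 45 seconds, then VCG on $\mathcal C$ is neither RAIC nor OAIC.

*Proof.* The positive claims follow from Lemma 2 and Theorem 1. For the negative claims it suffices to violate (OP), which we do with $i=1$.

On the path $1,2,3,4$, take $w=(1,1,1,2)$. The set $S=\{1,3\}$ has $q_1(S)=0$ and $u_3(S)=-1$. The only other maximal set containing $1$ is $\{1,4\}$, where $q_1=1$.

For the break, take $w=(1,1,2,3)$. The set $S=\{1,2\}$ has $q_1(S)=2$ and $u_2(S)=-1$. The only other maximal set containing $1$ is $\{1,3\}$, where $q_1=3$. ∎

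### 4.2 Position auctions

As a warm-up, we give a small example in which one winner must pay to exclude a loser.

**Proposition 1.** VCG with click-through rates $(3,2)$ is not OAIC, even with three advertisers and two queries.

*Proof.* The first slot costs $b_{(2)}+2b_{(3)}$ in total, and the second costs $2b_{(3)}$. Let
$$v_1=(1,1),\qquad v_2=(20,39),\qquad v_3=(24,24),\qquad T_2=T_3=1.$$
We show that advertiser 1 has $\mathrm{Best}(20)\ge2$ and $\mathrm{Best}(21)=0$.

Under report $20$, take bids $(40,20,1000)$ on query 1 and $(20,1000,39)$ on query 2. The total slacks are $0$, $38$ and $0$. Nobody can afford to pass a bid of $1000$, and bidder 1 cannot afford query 2. Bidder 2 would have slack $-40$ in the second slot of query 1, while either slot of query 2 gives it only $38$. So this is an equilibrium, and advertiser 1 has value $2$.

Under report $21$, the bids $(21,22,1000)$ and $(21,1000,24)$ form an equilibrium. Indeed, the total slacks are $0$, $49$ and $14$, and bidder 1 faces prices of at least $22$.

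Now take any equilibrium under report $21$. Bidder 1 has slack at most $3$ on query 1, and winning query 2 would give it slack at most $-6$. So it loses query 2, where it bids some $y\ge21$. Bidder 3 has slack at most $48-2y$ there.

Suppose bidder 1 wins on query 1 with bid $x$. If it ranks above bidder 3, it pays at least $64>63$ for the first slot or at least $48>42$ for the second. So the ranking is $3,1,2$. The constraint of bidder 3 gives $(72-x-40)+(48-2y)\ge0$, and hence $x+y\le59$.

Bidder 1 wins ties, so bidder 3 bids strictly more than bidder 1 on both queries. Bidder 2 can bid between them and take both second slots. Its slack is then $2(59-x-y)\ge0$, and its value rises from at most $117$ to $118$. This contradicts stability. ∎

The general statement covers both properties and every standard auction.

**Theorem 2.** Every flat auction is RAIC and OAIC. Conversely, fix a standard position auction with $s$ slots that is not flat, and fix $\rho>1$ and $\varepsilon\in(0,1)$. Each of the following occurs in some instance with three queries and at most $3s$ advertisers, for reports $(1-\varepsilon)T<T'<T$ that both admit equilibria:

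(a) $\mathrm{Worst}(T')>\rho\cdot\mathrm{Worst}(T)$;

(b) $\mathrm{Best}(T')>0=\mathrm{Best}(T)$.

Part (a) cannot be strengthened to the form of (b). If an advertiser has value zero in an equilibrium, the same bids remain an equilibrium after it lowers its report.

### 4.3 Proof of Theorem 2

Up to scaling, a flat auction is VCG on a uniform matroid, so the first claim follows from Corollary 1. From now on, fix a standard auction that is not flat.

**Structure of the auction.** Inequality (1) implies
$$\alpha_kp_k\ge(\alpha_k-\alpha_l)\,b_{(l)}\qquad\text{for }k\le s\text{ and }l>k.\tag{3}$$
Taking $l=s$, $b_{(1)}=\dots=b_{(s)}=1$ and $b_{(s+1)}=0$ gives $\gamma_{k,s+1}\le\alpha_s/\alpha_k$. In particular, $\gamma_{k,s+1}=1$ implies $\alpha_k=\alpha_s$.

Since the auction is not flat, there is a largest $h$ with $\gamma_{h,s+1}<1$, and $h<s$. Scale the click-through rates so that $\alpha_h=1$, and put
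$$a=\alpha_s,\qquad r=s-h\ge1,\qquad\lambda=1-\gamma_{h,s+1}.$$
Then $a,\lambda\in(0,1]$ and $1-\lambda\le a$. Each of the $r$ *low slots* $h+1,\dots,s$ gives $a$ clicks at price $b_{(s+1)}$. For $k\le h$,
$$p_k\ge p_h\ge\lambda b_{(s)}+(1-\lambda)b_{(s+1)}.\tag{4}$$
The second inequality is tight when $b_{(h+1)}=b_{(s)}$.

**The instances.** Each of the three queries has $r+2$ *contenders*:

- query 1 has advertisers 1, 2, 3 and $r-1$ extras;
- query 2 has advertiser 2 and $r+1$ extras;
- query 3 has advertisers 1, 3 and $r$ extras.

An *extra* is an advertiser that contends on just one query. All advertisers other than 1 have target $1$. A contender $i$ on query $j$ has $w_{i,j}=M_j+o_{i,j}$, where the *offset* $o_{i,j}$ lies in $[0,K]$.

Advertiser 2 has offset $0$ on query 1 and offset $W>0$ on query 2. The extras on query 2 have offset $0$. The other offsets, $W$ and $K$ will be chosen later. We require
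$$aM_j>2K\ \text{ for all }j,\qquad aM_1>M_2+K.\tag{5}$$

Let $g$ be the smallest positive difference among $\alpha_1,\dots,\alpha_{s+1}$. Define
$$Z_{h+1}=\max_jM_j+K,\qquad Z_k=\frac{4\alpha_1}{g}\,Z_{k+1}\quad(1\le k\le h).$$
We add $h-1$ further advertisers, called *anchors*. The $k$th anchor has value $Z_k$ on all three queries. All remaining values are zero. There are $3r+h+2\le3s$ advertisers in total.

A non-anchor that meets its constraint spends at most $3\alpha_1Z_{h+1}$, so it cannot afford a payment of $gZ_h$. Likewise, for $k\ge2$ the $k$th anchor cannot afford $gZ_{k-1}$.

For the bids on query $j$, write
$$x_j=b_{(s)}-M_j,\qquad y_j=b_{(s+1)}-M_j.$$
A contender is a *leader* if it holds one of the first $h$ slots, and a *follower* if it holds a low slot. The next two lemmas constrain every equilibrium.

**Lemma 3.** In every equilibrium, the following hold on each query $j$.

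(a) The winners are the anchors and all contenders but one, called the *loser*. Moreover, $y_j$ is at least the loser's offset.

(b) Every winning contender gets between $a$ and $1$ clicks, at a price of at least $M_j+y_j$.

(c) There is at least one leader. A leader with offset $o$ has slack at most $o-\lambda x_j-(1-\lambda)y_j$. A follower with offset $o$ has slack $a(o-y_j)$.

*Proof.* By (3), a non-anchor with more clicks than some anchor pays at least $gZ_h$, which it cannot afford. Some non-anchor holds one of the first $h$ slots, so all anchors win. At most $h-1$ slots give more than one click, so no non-anchor gets more than one click.

Only $r+1$ slots remain for the $r+2$ contenders. Hence some contender loses, $y_j$ is at least its offset, and every price is at least $M_j+y_j\ge M_j$. A non-anchor therefore has slack at most $K$ on each query. If it won a query $j$ on which it is not a contender, its slack there would be at most $-aM_j<-2K$, violating its constraint. This proves (a) and (b).

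There are $r+1$ winning contenders and only $r$ low slots, so a leader exists. Every leader gets exactly one click, and (c) follows from (4). ∎

**Lemma 4.** In an equilibrium where bidder 2 is the loser of query 1, every leader of query 1 with offset $o$ has slack strictly less than $o-\lambda W$ on that query.

*Proof.* By Lemma 3 it suffices to show $x_1>W$. Suppose $x_1\le W$. We construct a deviation for bidder 2.

Some extra wins query 2. It has offset $0$ and wins nothing else, so $y_2=0$. Bidder 2 bids above $M_2$ there, so at most $s-1$ other bidders do. Let bidder 2 bid just above $M_2$, and below every other bid that exceeds $M_2$. It still wins a slot, now at price exactly $M_2$. Its slack on query 2 is then at least $aW$.

On query 1, bidder 2 can take a low slot at price $M_1+x_1$. If $b_{(s-1)}>b_{(s)}$, it bids between these two values. Otherwise it bids exactly $b_{(s)}$. In that case the holder of slot $s$ has lost a tie, so it is not bidder 1, and bidder 2 passes it. Bidder 1 and the $h-1$ anchors stay ahead of bidder 2, so the slot is low.

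Bidder 2 keeps its losing bid on query 3. Its total slack is at least $aW-ax_1\ge0$. Its value was at most $M_2+W$ and is now at least $aM_1$, which is larger by (5). This contradicts stability. ∎

To construct equilibria, we use *simple profiles*. On each query $j$, designate one contender as leader, one as loser, and the other $r$ as followers. Let $y_j$ be the loser's offset. Choose $x_j\in(y_j,K]$ at least as large as every follower's offset. The leader bids $Z_h$, the followers bid $M_j+x_j$, and every other bidder $i$ bids $w_{i,j}$.

These bids satisfy Assumption 1. The anchors take the first $h-1$ slots, with nonnegative slack. The leader takes slot $h$, and its slack is exactly $o-\lambda x_j-(1-\lambda)y_j$, where $o$ is its offset. A follower with offset $o$ has slack $a(o-y_j)$.

**Lemma 5.** Suppose a simple profile meets all tCPA constraints. Suppose also that for each query $j$, its loser $i$ and the set $J$ of queries won by $i$ satisfy
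$$x_{j'}\ge o_{i,j'}\ \text{ for all }j'\in J,\qquad x_j-y_j>\sum_{j'\in J}\max\{o_{i,j'}-y_{j'},0\}.\tag{6}$$
Then the profile is an equilibrium.

*Proof.* By (3), each of the following deviations is unaffordable.

- If the $k$th anchor gains clicks on a query, it pushes the bid $Z_{k-1}$ to rank $k$ and pays at least $gZ_{k-1}$.
- If a non-anchor gets more than one click on a query, it pushes an anchor to rank $h$ and pays at least $gZ_h$.
- If a follower gets more than $a$ clicks on its query, it pushes the leader to rank $h+1$ and pays at least $gZ_h$.

So a feasible deviation that gains value must give some non-anchor $i$ a new query $j$, at a price of at least $M_j+x_j$. On each query $j'$, at least $s$ other bidders bid $M_{j'}$ or more, so $i$ has slack at most $K$ there. By (5), $i$ must be a contender on every new query $j$, and hence its original loser. Its slack on each such query is at most $-a(x_j-y_j)$.

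Now consider $j'\in J$, and put $o=o_{i,j'}$. A low slot gives $i$ slack at most $a(o-y_{j'})$. By (4) and $x_{j'}\ge o$, a higher slot gives it slack at most
$$o-\lambda x_{j'}-(1-\lambda)y_{j'}\le(1-\lambda)(o-y_{j'})\le a\max\{o-y_{j'},0\}.$$
By (6), the total slack of $i$ after the deviation is negative. ∎

In all profiles below, bidder 2 leads query 2 and an extra loses it. An extra leads query 3.

**Proof of part (a).** Set $W=2/\lambda$ and $K=6/\lambda$. Choose $M_2$, then $M_1$, then $M_3$ to satisfy (5), with $M_3$ so large that
$$\delta=\frac{M_1+2}{M_3+1}\le a.$$
Let $v_{1,1}=M_1+2$ and $v_{1,3}=M_3+1$. The reports are $T'=1$ and $T=1+1/(M_3+1)$. The offsets are as follows.

| | Advertiser 1 under $T'$ | Advertiser 1 under $T$ | Advertiser 3 | Extras |
|---|---|---|---|---|
| Query 1 | $2$ | $2+\delta$ | $2$ | $2$ |
| Query 3 | $1$ | $2$ | $0$ | $6$ |

*An equilibrium under $T$.* Let bidder 1 lead query 1 and lose query 3, and let bidder 2 lose query 1. Take $(x_1,x_2,x_3)=((2+\delta)/\lambda,\,W,\,6)$.

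Bidder 1 has total slack $0$, and bidder 3 has total slack $2a-2a=0$. Everyone else has nonnegative slack on every query. Condition (6) holds for bidder 1 because $x_1\ge2+\delta$ and $x_3-y_3=4>2+\delta$. It holds for bidder 2 because $x_2=W$ and $x_1>W$. The losing extra wins nothing, so it also satisfies (6). By Lemma 5, $\mathrm{Worst}(T)\le M_1+2$.

*An equilibrium under $T'$.* Use the same $x_j$ and the same roles, except that on query 3, bidder 3 is the loser and bidder 1 is a follower. Bidder 1 has total slack $a-\delta\ge0$, and everyone else has nonnegative slack on every query. Condition (6) holds for bidder 3 because $x_1\ge2$ and $x_3-y_3=6>2$. It holds for the other losers as before.

*All equilibria under $T'$.* Suppose bidder 1 loses query 3. Then bidder 3 wins it with $y_3\ge1$, and so has negative slack there. Bidder 3 therefore needs positive slack on query 1, which requires $y_1<2$. Hence bidder 2 is the loser of query 1.

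By Lemma 4, a leader of query 1 has slack below $2-\lambda W=0$ there. This leader is bidder 1, bidder 3 or an extra. None of them has positive slack on another query, so its constraint is violated.

Thus bidder 1 wins on query 3 in every equilibrium, and
$$\mathrm{Worst}(T')\ge a(M_3+1).$$
The bound on $\mathrm{Worst}(T)$ does not depend on $M_3$. Taking $M_3$ large gives (a) and makes $T'/T>1-\varepsilon$.

**Proof of part (b).** Set $L=1+2/a$, so that $a(L-1)=2$. Set
$$W=\frac{L+2}{\lambda},\qquad K=\frac{L+aL}{\lambda}.$$
Then $K>W>L\ge3$. Choose $M_2$, and then $M_1=M_3=M>1/\varepsilon$, to satisfy (5).

Let $v_{1,1}=v_{1,3}=1$, $T'=M$ and $T=M+1$. On queries 1 and 3, advertiser 1 thus has offset $0$ under $T'$ and offset $1$ under $T$. Advertiser 3 and the extras have offset $L$ on these queries.

*An equilibrium under $T'$.* Let bidder 3 lead query 1, let bidder 2 lose it, and let bidder 1 lose query 3. Take $(x_1,x_2,x_3)=(K,W,L)$.

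Bidder 3 has total slack $(L-\lambda K)+aL=0$. Everyone else has nonnegative slack on every query. Condition (6) holds for bidder 2 because $x_2=W$ and $K>W$. For the other losers, the offsets and the sum in (6) are zero. So this is an equilibrium. Bidder 1 is a follower on query 1, which gives $\mathrm{Best}(T')\ge a$.

*An equilibrium under $T$.* Let bidder 3 lead query 1, and let bidder 1 lose queries 1 and 3. Take $(x_1,x_2,x_3)=(L,1,L)$. Bidder 2 has total slack $W-\lambda-a>0$, and everyone else has nonnegative slack on every query. No loser wins any query, so (6) holds.

*All equilibria under $T$.* Bidder 1 has slack at most $1$ on query 1. If it won query 3, then $y_3\ge L$, and its slack there would be at most $-a(L-1)=-2$. So it is the loser of query 3. Hence $y_3\ge1$, and $x_3\ge L$ by Assumption 1. By Lemma 3(c) and $1-\lambda\le a$, every contender has slack at most $a(L-1)=2$ on query 3.

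Suppose bidder 1 wins on query 1. Its constraint requires $y_1\le1<L$, so bidder 2 is the loser. By Lemma 4, a leader of query 1 has slack below $L-\lambda W=-2$ there. This leader does not win query 2 and has slack at most $2$ on query 3, so its constraint is violated.

Thus bidder 1 wins nothing, and $\mathrm{Best}(T)=0$. This completes the proof of Theorem 2. ∎

## 5 Discussion and future work

Among standard position auctions, the non-uniform bidding theorems of [12] extend to the flat auctions and no further, even approximately. Truthfulness of each individual auction does not help, since VCG fails for arbitrarily close click-through rates. Intermediate attitudes toward equilibrium selection do not help either. An advertiser that maximizes any fixed weighted average of its worst and best values gains by under-reporting in one of the two instances of Theorem 2.

Our constructions use indivisible queries and finely balanced constraints, and Lemma 4 uses fixed-order tie-breaking. We do not know how large the gain can be when every query is small relative to each advertiser's spend, or when bidders randomize.

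Two further questions remain open. The first is whether (OP) implies (RA) for every downward-closed family. The second is whether, in a position auction, every equilibrium after an under-report can be strictly better than every truthful equilibrium. This cannot happen for VCG with identical slots, because the allocation of largest weight is always an equilibrium and is monotone in each report.
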